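\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inde}{\mathrel{\perp\mkern-9.5mu\perp}}
\newcommand{\pc}[3]{\CY_{#1}\inde\CY_{#2}\mid\CY_{#3}}
\newcommand{\pcz}[3]{\CY_{#1}\inde_0\CY_{#2}\mid\CY_{#3}}

\title{A short proof of the graphoid and Markov properties\\ of partial correlation in continuous time}
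\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fasen-Hartmann and Schenk showed that, for a stationary continuous-time process with positive definite spectral density, the partial correlation relation is a graphoid and the partial correlation graph has the pairwise, local and global Markov properties. We give a short, self-contained proof. It records which coordinates of a regression filter vanish and never computes the filter. Stochastic integrals, Schur complements and the Pearl--Paz theorem are not needed. The description of the edges by the inverse spectral density, on which the original proof depends, becomes a by-product. As in the original proofs, the residuals are required to be uncorrelated at all lags. An example shows that the equal-time wording of the original definition would not suffice.
\end{abstract}

\section{Introduction}\label{sec:intro}

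A partial correlation graph has one vertex for each component of a multivariate process. Two vertices are joined if the components remain correlated once the linear influence of all other components is removed. Such a graph is useful because separation in the graph implies partial uncorrelatedness of whole groups of components. This is the global Markov property, and it is usually derived from five rules known as the graphoid properties.

For a centred random vector $(Y_1,\ldots,Y_k)$ with positive definite covariance matrix, these rules have a familiar explanation. The best linear predictor of $Y_a$ from the variables indexed by $S$ has a unique expansion
\begin{equation}\label{eq:regression}
 \sum_{s\in S}\beta_sY_s,
\end{equation}
and for $B\subseteq S$ the variables $Y_a$ and $Y_B$ are partially uncorrelated given $Y_{S\setminus B}$ exactly when $\beta$ vanishes on $B$. The most delicate rule, the intersection property, then says that a vector which vanishes on $B$ and on $C$ vanishes on $B\cup C$. \citet{AAZ} develop this point of view for finite families of vectors in a Hilbert space.

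For time series in discrete time, partial correlation graphs are due to \citet{BR96} and \citet{DA00}. The continuous-time theory was set up by \citet{FS24}; all our references to that paper are to its arXiv version. Its main result is that partial correlation is a graphoid whenever the spectral density is positive definite (Proposition~3.11), so that the Markov properties hold (Proposition~4.8). The proof writes the predictor explicitly as a stochastic integral and computes the spectral density of the residuals as a Schur complement. It then passes to inverse spectral densities and compares these inverses for different subprocesses. The passage to inverses and three of the five rules are quoted from \citet{DA00}, and the Markov properties come from the Pearl--Paz theorem \citep[Theorem~3.7]{LA96}.

A second known route is conditional orthogonality of closed subspaces (\citealp{FM85}; \citealp[Proposition~A.1]{EI07}). It gives four of the rules in any Hilbert space, but it gives the intersection property only under a hypothesis called conditional linear separation. \citet{EI07} and \citet{FS25}, who also need this hypothesis for the past of the process, secure it by further assumptions on the spectral density.

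In this paper we show that the argument based on \eqref{eq:regression} works as it stands in continuous time. We assume only that the spectral density is positive definite almost everywhere. The coefficient vector $\beta$ becomes a function of the frequency. The projection theorem supplies this function, so there is no formula whose measurability and integrability must be checked. All of the analysis is in Lemma~\ref{lem:support}, whose proof takes a few lines.

The ingredients are not new. Lemma~\ref{lem:support} is a form of Kolmogorov's isomorphism between the time and frequency domains \citep[Chapter~I]{RO67}. Expressing conditional orthogonality as an equality of projections is standard. The closest idea for processes is the Wiener separation of \citet[Definition~12]{MS19}, who describe irrelevant signals by vanishing components of the Wiener filter, in discrete time and for rational spectral densities. Our contribution is to combine these ideas into a complete proof of the general theorem, in which the matrix calculations, the separation hypothesis and the Pearl--Paz induction all drop out.

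One point about the statement needs care. Definition~3.1 of \citet{FS24} is worded with residuals at equal times, whereas their Proposition~3.6 and the proofs built on it use all lags, as does \citet{DA00}. We work with all lags. Under the equal-time reading the theorem is false, as Example~\ref{ex:equal} shows.

\subsection*{Structure of the paper}
Section~\ref{sec:prelim} introduces spectral characteristics and the key lemma. The graphoid properties follow in Section~\ref{sec:relation}. Section~\ref{sec:graphs} treats the Markov properties and the inverse spectral density, and Section~\ref{sec:equal} contains the counterexample for equal times. Section~\ref{sec:conclusion} compares the proof with the original one. All proofs are in Appendix~\ref{sec:proofs}.

\subsection*{Notation}
Throughout, $V=\{1,\ldots,k\}$. Elements of $\C^k$ are row vectors, and $e_a$ is the $a$-th unit vector. For a matrix $M$ we write $M^*$ for its conjugate transpose, $[M]_{AB}$ for its submatrix with rows in $A$ and columns in $B$, and $M>0$ if it is positive definite. The identity matrix of size $n$ is $I_n$. A function $\varphi\colon\R\to\C^k$ \emph{vanishes on} $C\subseteq V$ if its coordinates $[\varphi]_c$, $c\in C$, are zero almost everywhere. For random variables, $\langle X,Z\rangle=\E[X\overline Z]$. Integrals extend over $\R$, and the argument $\lambda$ is often omitted.

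\section{Preliminaries}\label{sec:prelim}

Let $\CY_V=(Y_V(t))_{t\in\R}$ be a $k$-dimensional wide-sense stationary process with expectation zero and spectral density $f$. Thus $f$ is an integrable function with values in the hermitian $(k\times k)$-matrices, and
\begin{equation}\label{eq:cov}
 \langle Y_a(t),Y_b(s)\rangle=\int e^{i\lambda(t-s)}[f(\lambda)]_{ab}\,d\lambda,\qquad a,b\in V,\ s,t\in\R.
\end{equation}
Our standing assumption, in force in every statement below, is
\begin{equation}\label{eq:pos}
 f(\lambda)>0\quad\text{for almost all }\lambda\in\R.
\end{equation}
For $C\subseteq V$, let $\CY_C$ be the subprocess with components in $C$. Let $\CL_C$ be the closed complex linear span of $\{Y_c(t):c\in C,\ t\in\R\}$, with $\CL_\emptyset=\{0\}$, and let $P_C$ be the orthogonal projection onto $\CL_C$.

Besides orthogonal projections, we use two textbook facts \citep[Theorems~3.11, 3.12 and 9.12]{RU87}. First, $L^2$ is complete, and an $L^2$-convergent sequence has a subsequence that converges almost everywhere to the same limit. Second, an integrable function with zero Fourier transform is zero almost everywhere.

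Let $L^2(f)$ be the space of measurable $\varphi\colon\R\to\C^k$ with $\int\varphi f\varphi^*\,d\lambda<\infty$, modulo equality almost everywhere, with inner product $\int\varphi f\psi^*\,d\lambda$. By \eqref{eq:pos}, the map $\varphi\mapsto\varphi f^{1/2}$ is an isometry onto $L^2(\R,\C^k)$ whose inverse is pointwise multiplication by $f^{-1/2}$. Hence the first fact holds in $L^2(f)$ as well. By \eqref{eq:cov}, the assignment $Y_a(t)\mapsto e^{i\lambda t}e_a$ preserves inner products. It therefore extends to a linear isometry
\[
 \CL_V\to L^2(f),\qquad X\mapsto\widehat X.
\]
We call $\widehat X$ the \emph{spectral characteristic} of $X$. It takes the place of $\beta$ in \eqref{eq:regression}.

\begin{lemma}\label{lem:support}
Let $X\in\CL_V$ and $C\subseteq V$.
\begin{itemize}
\item[(a)] If $X\perp\CL_C$, then $\widehat Xf$ vanishes on $C$.
\item[(b)] $X\in\CL_C$ if and only if $\widehat X$ vanishes on $V\setminus C$.
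\end{itemize}
\end{lemma}

\begin{remark}
Part (b) gives $\CL_B\cap\CL_C=\CL_{B\cap C}$ for all $B,C\subseteq V$. So the spaces generated over the whole time axis are conditionally linearly separated under \eqref{eq:pos} alone. We make no such claim for the spaces generated by the past.
\end{remark}

\section{Partial correlation relation}\label{sec:relation}

We first translate partial uncorrelatedness into the vanishing of coordinates, and then read off the graphoid properties. In this section $A,B,C,D$ are disjoint subsets of $V$.

\subsection{Partial correlation and spectral characteristics}

\begin{definition}\label{def:pc}
Let $\eps_{a|C}(t)=Y_a(t)-P_CY_a(t)$. We call $\CY_A$ and $\CY_B$ \emph{partially uncorrelated} given $\CY_C$, and write $\pc{A}{B}{C}$, if
\begin{equation}\label{eq:def}
 \langle\eps_{a|C}(t),\eps_{b|C}(s)\rangle=0\qquad\text{for all }a\in A,\ b\in B,\ s,t\in\R.
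\end{equation}
\end{definition}

Condition \eqref{eq:def} says that the cross-covariance function of the residuals is zero. This is the form in which \citet[Proposition~3.6]{FS24} use the relation.

\begin{proposition}\label{prop:criterion}
The following statements are equivalent.
\begin{itemize}
\item[(a)] $\pc{A}{B}{C}$.
\item[(b)] $P_{B\cup C}Y_a(t)=P_CY_a(t)$ for all $a\in A$ and $t\in\R$.
\item[(c)] The spectral characteristic of $P_{B\cup C}Y_a(t)$ vanishes on $B$ for all $a\in A$ and $t\in\R$.
\end{itemize}
\end{proposition}

\subsection{Graphoid properties}

The functions in (c) depend on $B$ and $C$ only through $B\cup C$. Moving indices between $B$ and $C$ therefore changes only which coordinates of the same functions are inspected. This observation yields the main result.

\begin{theorem}[{\citealp[Proposition~3.11]{FS24}}]\label{thm:graphoid}
Partial uncorrelatedness has the five graphoid properties:
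\begin{itemize}
\item[(P1)] Symmetry: $\pc{A}{B}{C}$ implies $\pc{B}{A}{C}$.
\item[(P2)] Decomposition: $\pc{A}{B\cup C}{D}$ implies $\pc{A}{B}{D}$.
\item[(P3)] Weak union: $\pc{A}{B\cup C}{D}$ implies $\pc{A}{B}{C\cup D}$.
\item[(P4)] Contraction: $\pc{A}{B}{D}$ and $\pc{A}{C}{B\cup D}$ imply $\pc{A}{B\cup C}{D}$.
\item[(P5)] Intersection: $\pc{A}{B}{C\cup D}$ and $\pc{A}{C}{B\cup D}$ imply $\pc{A}{B\cup C}{D}$.
\end{itemize}
\end{theorem}

\section{Partial correlation graphs}\label{sec:graphs}

\subsection{Markov properties}

\begin{definition}
The \emph{partial correlation graph} $G_{PC}$ is the undirected graph on $V$ in which distinct vertices $a$ and $b$ are non-adjacent exactly when $\pc{a}{b}{V\setminus\{a,b\}}$. We write $\operatorname{ne}(a)$ for the set of neighbours of $a$. A set $C$ \emph{separates} $A$ and $B$ if every path from $A$ to $B$ meets $C$.
\end{definition}

\begin{theorem}[{\citealp[Proposition~4.8]{FS24}}]\label{thm:markov}
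The process $\CY_V$ has the pairwise, local and global Markov properties with respect to $G_{PC}$:
\begin{itemize}
\item[(P)] $\pc{a}{b}{V\setminus\{a,b\}}$ for all distinct non-adjacent $a,b\in V$.
\item[(L)] $\pc{V\setminus(\operatorname{ne}(a)\cup\{a\})}{a}{\operatorname{ne}(a)}$ for all $a\in V$.
\item[(G)] $\pc{A}{B}{C}$ for all disjoint $A,B,C\subseteq V$ such that $C$ separates $A$ and $B$.
\end{itemize}
\end{theorem}

\subsection{Edges and the inverse spectral density}

Theorems~\ref{thm:graphoid} and~\ref{thm:markov} are proved without the inverse spectral density $g=f^{-1}$. In practice, however, the edges are found from $g$ (\citealp[Theorem~2.4]{DA00}; \citealp[Propositions~3.8 and~4.4]{FS24}). This characterisation also follows directly from Lemma~\ref{lem:support}.

\begin{proposition}\label{prop:inverse}
Let $A,B\subseteq V$ be disjoint and non-empty, and put $S=A\cup B$ and $C=V\setminus S$. Then the residual process $(\eps_{a|C}(t))_{a\in S}$, $t\in\R$, is wide-sense stationary with spectral density $([g]_{SS})^{-1}$, and
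\begin{equation}\label{eq:inverse}
 \pc{A}{B}{C}\quad\Leftrightarrow\quad[g]_{AB}=0\ \text{ almost everywhere}.
\end{equation}
In particular, distinct vertices $a$ and $b$ are non-adjacent if and only if $[g]_{ab}=0$ almost everywhere. For $S=\{a,b\}$, the spectral coherence (the normalised cross-spectral density) of the two residuals is $-[g]_{ab}/([g]_{aa}[g]_{bb})^{1/2}$.
\end{proposition}

\begin{remark}
For disjoint sets $A,B,C$ that do not exhaust $V$, apply the proposition to the subprocess $\CY_{A\cup B\cup C}$. Only the spectral density of this subprocess then needs to be positive definite.
\end{remark}

\section{Partial correlation at equal times}\label{sec:equal}

Write $\pcz{A}{B}{C}$ if \eqref{eq:def} holds for $s=t$. This is the literal wording of Definition~3.1 in \citet{FS24}. The next example shows that Theorems~\ref{thm:graphoid} and~\ref{thm:markov} fail for $\inde_0$, so they have to be read with all lags.

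\begin{example}\label{ex:equal}
Let $W_1,W_2,W_3$ be independent centred Ornstein--Uhlenbeck processes with covariance function $e^{-|t|}$ and spectral density $h(\lambda)=1/(\pi(1+\lambda^2))$. Put
\[
 Y_2(t)=W_2(t),\qquad Y_j(t)=W_j(t)+W_2(t+1)-W_2(t-1),\quad j=1,3.
\]
With $u=2\sin\lambda$, we have for every $\lambda$
\[
 f=h\begin{pmatrix}1+u^2&iu&u^2\\-iu&1&-iu\\u^2&iu&1+u^2\end{pmatrix}>0,
 \qquad
 g=\frac1h\begin{pmatrix}1&-iu&0\\iu&1+2u^2&iu\\0&-iu&1\end{pmatrix}.
\]
By Proposition~\ref{prop:inverse}, the pair $(\eps_{1|2},\eps_{3|2})$ has cross-spectral density zero. The pairs $(\eps_{1|3},\eps_{2|3})$ and $(\eps_{3|1},\eps_{2|1})$ both have cross-spectral density $iuh/(1+u^2)$, which is odd and so has integral zero. Hence
\[
 \pcz{1}{3}{2},\qquad\pcz{1}{2}{3},\qquad\pcz{3}{2}{1}.
\]
However, $\E[Y_1(t)Y_3(t)]=2-2e^{-2}\neq0$. Thus $\inde_0$ violates (P5) with $A=\{1\}$, $B=\{2\}$, $C=\{3\}$ and $D=\emptyset$. The graph defined by $\inde_0$ has no edges, so (L) and (G) fail too.
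\end{example}

\section{Conclusion}\label{sec:conclusion}

The graphoid and Markov properties follow from Lemma~\ref{lem:support} and Proposition~\ref{prop:criterion}. These two statements replace the following steps of \citet{FS24}: the representation by stochastic integrals (Lemma~2.4), the explicit projection (Proposition~3.3), the residual spectrum (Lemma~3.5 and Proposition~3.6), the two block inversion results (Proposition~3.8 and Lemma~3.9), and the appeals to Dahlhaus's Lemma~3.1 and to the Pearl--Paz theorem. Weak union and intersection become the two directions of one equivalence, and the global Markov property follows by using that equivalence twice. The proof also shows what positive definiteness is for: it makes the coordinates of a spectral characteristic well defined, and for this no uniform bound on $f$ or $f^{-1}$ is required.

\begin{thebibliography}{99}

\bibitem[Amini et~al.(2017)]{AAZ}
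Amini, A.~A., Aragam, B. and Zhou, Q. (2017). The neighborhood lattice for encoding partial correlations in a Hilbert space. arXiv:1711.00991.

\bibitem[Brillinger(1996)]{BR96}
Brillinger, D.~R. (1996). Remarks concerning graphical models for time series and point processes. \emph{Revista de Econometria} \textbf{16}, 1--23.

\bibitem[Dahlhaus(2000)]{DA00}
Dahlhaus, R. (2000). Graphical interaction models for multivariate time series. \emph{Metrika} \textbf{51}, 157--172.

\bibitem[Eichler(2007)]{EI07}
Eichler, M. (2007). Granger causality and path diagrams for multivariate time series. \emph{J. Econometrics} \textbf{137}, 334--353.

\bibitem[Fasen-Hartmann and Schenk(2024)]{FS24}
Fasen-Hartmann, V. and Schenk, L. (2024). Partial correlation graphs for continuous-parameter time series. arXiv:2401.16970. Journal version: \emph{Metrika} (2025), doi:10.1007/s00184-025-00992-6.

\bibitem[Fasen-Hartmann and Schenk(2025)]{FS25}
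Fasen-Hartmann, V. and Schenk, L. (2025). Mixed orthogonality graphs for continuous-time stationary processes. \emph{Stochastic Process. Appl.} \textbf{179}, 104501.

\bibitem[Florens and Mouchart(1985)]{FM85}
Florens, J.-P. and Mouchart, M. (1985). A linear theory for noncausality. \emph{Econometrica} \textbf{53}, 157--175.

\bibitem[Lauritzen(1996)]{LA96}
Lauritzen, S.~L. (1996). \emph{Graphical Models}. Clarendon Press, Oxford.

\bibitem[Materassi and Salapaka(2019)]{MS19}
Materassi, D. and Salapaka, M.~V. (2019). Signal selection for estimation and identification in networks of dynamic systems: a graphical model approach. arXiv:1905.12132.

\bibitem[Rozanov(1967)]{RO67}
Rozanov, Yu.~A. (1967). \emph{Stationary Random Processes}. Holden-Day, San Francisco.

\bibitem[Rudin(1987)]{RU87}
Rudin, W. (1987). \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill, New York.

\end{thebibliography}

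\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
(a) For every $c\in V$, the isometry gives
\begin{equation}\label{eq:fourier}
 \langle X,Y_c(s)\rangle=\int e^{-i\lambda s}[\widehat Xf]_c\,d\lambda,\qquad s\in\R,
\end{equation}
where $[\widehat Xf]_c$ is integrable because $|[\widehat Xf]_c|\le(\widehat Xf\widehat X^*)^{1/2}[f]_{cc}^{1/2}$. For $c\in C$ the left side is zero for all $s$, so $[\widehat Xf]_c=0$ almost everywhere.

(b) The characteristic of a finite linear combination of the $Y_c(t)$, $c\in C$, vanishes on $V\setminus C$. This passes to every $X\in\CL_C$ along an almost everywhere convergent subsequence.

Conversely, let $\widehat X$ vanish on $V\setminus C$ and put $Z=X-P_CX$. Then $\widehat Z$ vanishes on $V\setminus C$ by the direction just proved, and $\widehat Zf$ vanishes on $C$ by (a). Hence
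\[
 \langle Z,Z\rangle=\int\sum_{v\in V}[\widehat Zf]_v\,\overline{[\widehat Z]_v}\,d\lambda=0,
\]
and $X=P_CX\in\CL_C$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:relation}}

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
Since $\eps_{a|C}(t)\perp\CL_C$, we have
\begin{equation}\label{eq:drop}
 \langle\eps_{a|C}(t),\eps_{b|C}(s)\rangle=\langle\eps_{a|C}(t),Y_b(s)\rangle.
\end{equation}
So (a) says that $Y_a(t)-P_CY_a(t)\perp\CL_{B\cup C}$ for all $a\in A$ and $t\in\R$. As $P_CY_a(t)\in\CL_{B\cup C}$, this is (b). Since $P_CP_{B\cup C}=P_C$, statement (b) says that $P_{B\cup C}Y_a(t)\in\CL_C$. By Lemma~\ref{lem:support}(b), an element of $\CL_{B\cup C}$ lies in $\CL_C$ if and only if its characteristic vanishes on $B$. Thus (b) and (c) are equivalent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphoid}]
(P1) and (P2) are immediate from \eqref{eq:def}. By Proposition~\ref{prop:criterion}(b), the premises of (P4) give
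\[
 P_{B\cup C\cup D}Y_a(t)=P_{B\cup D}Y_a(t)=P_DY_a(t),\qquad a\in A,\ t\in\R,
\]
which is its conclusion. By Proposition~\ref{prop:criterion}(c), the three statements
\[
 \pc{A}{B\cup C}{D},\qquad\pc{A}{B}{C\cup D},\qquad\pc{A}{C}{B\cup D}
\]
say that the characteristics of $P_{B\cup C\cup D}Y_a(t)$, $a\in A$, $t\in\R$, vanish on $B\cup C$, on $B$ and on $C$, respectively. So the first holds if and only if the other two hold. This proves (P3) and (P5).
\end{proof}

\subsection{Proofs of Section~\ref{sec:graphs}}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Let $A,B\subseteq V$ be disjoint. A function vanishes on a set of indices exactly when it vanishes on each of them. We apply this to Proposition~\ref{prop:criterion}(c) twice, first with the projections $P_{V\setminus A}Y_a(t)$ and then, using (P1), with the projections $P_{V\setminus\{b\}}Y_b(t)$:
\begin{align*}
 \pc{A}{B}{V\setminus(A\cup B)}
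 &\quad\Leftrightarrow\quad\pc{A}{b}{V\setminus(A\cup\{b\})}\quad\text{for all }b\in B\\
 &\quad\Leftrightarrow\quad\pc{a}{b}{V\setminus\{a,b\}}\quad\text{for all }a\in A,\ b\in B.
\end{align*}
The last condition means that no edge joins $A$ to $B$. This contains (P) and (L).

For (G), let $A'\supseteq A$ consist of the vertices that can be reached from $A$ by a path avoiding $C$, and put $B'=V\setminus(A'\cup C)$. No edge joins $A'$ to $B'$, so $\pc{A'}{B'}{C}$. Separation gives $B\subseteq B'$, and restricting the indices in \eqref{eq:def} yields $\pc{A}{B}{C}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inverse}]
Fix $t\in\R$ and let $\Psi$ be the matrix function whose rows are the characteristics of $\eps_{a|C}(t)$, $a\in S$. Lemma~\ref{lem:support}(a) gives $[\Psi f]_{SC}=0$, and Lemma~\ref{lem:support}(b), applied to $P_CY_a(t)$, gives $[\Psi]_{SS}=e^{i\lambda t}I_{|S|}$. Therefore
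\[
 e^{i\lambda t}I_{|S|}=[\Psi fg]_{SS}=[\Psi f]_{SS}\,[g]_{SS}
\]
almost everywhere. By \eqref{eq:drop} and \eqref{eq:fourier}, the function $([g]_{SS})^{-1}=e^{-i\lambda t}[\Psi f]_{SS}$ is integrable and
\[
 \langle\eps_{a|C}(t),\eps_{b|C}(s)\rangle=\int e^{i\lambda(t-s)}\bigl[([g]_{SS})^{-1}\bigr]_{ab}\,d\lambda,\qquad a,b\in S,\ s\in\R.
\]
This proves the first assertion. By uniqueness of Fourier transforms, $\pc{A}{B}{C}$ holds if and only if the hermitian matrix $([g]_{SS})^{-1}$ is almost everywhere block diagonal with respect to $A$ and $B$. An invertible matrix is block diagonal exactly when its inverse is, which gives \eqref{eq:inverse}. Finally, for $S=\{a,b\}$,
\[
 ([g]_{SS})^{-1}=\frac{1}{\det[g]_{SS}}\begin{pmatrix}{[g]_{bb}}&-[g]_{ab}\\-[g]_{ba}&{[g]_{aa}}\end{pmatrix}.
\]
Dividing the $(a,b)$ entry by the square root of the product of the diagonal entries gives the coherence.
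\end{proof}

\end{document}
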